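\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\bP}{\mathbf{\Phi}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Optimal Excess Risk for Large Margin Multiclass Gaussian Classification with Pure Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A Gaussian classifier with $C$ classes in $d$ dimensions has on the order of $Cd^2$ parameters, and general methods for learning with pure differential privacy pay for each of them. We show that the true cost is proportional to $Cd$. For class matrices of trace at most $R$, we give an $\epsilon$-differentially private algorithm that runs in expected polynomial time and has excess empirical large margin risk $O(RCd/(\epsilon n))$ on $n$ instances. The bound has no logarithmic factors and holds for the hinge loss itself. A lower bound matches it in all five parameters, and for fixed $R$ we also determine the optimal true excess risk. The algorithm perturbs the objective with differences of Wishart matrices and then samples from it instead of minimizing it.
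\end{abstract}

\section{Introduction}

Classifiers are routinely trained on records that their owners regard as confidential, and the trained parameters can disclose those records. Differential privacy~\cite{DMNS06} limits this disclosure by requiring that no single record have much influence on the distribution of the output. The randomness needed to meet this requirement makes the classifier less accurate. For any given model, we would like to know the smallest possible loss of accuracy and to attain it efficiently.

Pathak and Raj~\cite{PR10} studied this question for the large margin Gaussian classifiers of Sha and Saul~\cite{SS06}, which represent each of $C$ classes by a positive semidefinite matrix of size $(d+1)\times(d+1)$. They add a random linear term to a smoothed training objective and state an excess risk bound that grows as $d^4/\epsilon^2$. Later work on private convex optimization~\cite{BST14} yields $O(RCd^2/(\epsilon n))$ for the average loss when each matrix has trace at most $R$. Here $Cd^2$ is the number of parameters, a factor that is unavoidable for general convex losses.

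In this paper, we show that the optimal excess empirical risk for these classifiers is
\[
\Theta\left(\min\left\{1,\frac{RCd}{\epsilon n}\right\}\right).
\]
The upper bound holds for all parameter values. The lower bound holds for $R\ge1$ and $d\ge2$ once $d/\epsilon$ and $n/(RC)$ exceed an absolute constant. For fixed $R\ge1$ and all $d\ge2$, the optimal true excess risk is $\Theta(\min\{1,\sqrt{C/n}+Cd/(\epsilon n)\})$. The main new ingredient is a form of objective perturbation that has pure differential privacy without any smoothness of the loss.

\section{Differential Privacy}

Two datasets of $n$ instances are \emph{adjacent} if one is obtained from the other by replacing a single instance.

\begin{definition}
A randomized algorithm $M$ is $\epsilon$-differentially private if
$P(M(D)\in S)\le e^{\epsilon}P(M(D')\in S)$
for all adjacent $D,D'$ and all measurable sets $S$.
\end{definition}

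This is \emph{pure} differential privacy; the approximate version allows an additive term on the right. If two datasets differ in $N$ instances, the inequality holds with $e^{\epsilon N}$. We refer to this as group privacy.

\subsection{Related Work}

Objective perturbation is due to Chaudhuri, Monteleoni and Sarwate~\cite{CMS11}. Kifer, \emph{et al.}~\cite{KST12} extend it to constrained problems. Awan and Slavkovi\'c~\cite{AS21} combine it with the $K$-norm noise of Hardt and Talwar~\cite{HT10}, so that the noise can follow the shape of the gradients. These methods pay for the curvature of the loss and do not apply to the hinge. Bassily, Smith and Thakurta~\cite{BST14} show that smoothing the hinge first is suboptimal for every smoothing width.

The same paper analyzes the exponential mechanism~\cite{MT07} for convex losses. Our loss varies by $O(R)$ over a convex set of dimension $\Theta(Cd^2)$, so that analysis gives $O(RCd^2/(\epsilon n))$. This is the best earlier bound of order $1/n$ that we know for our problem. Gopi, Lee and Liu~\cite{GLL22} add a quadratic regularizer to the exponential mechanism, which lets them sample at a much lower temperature under approximate privacy. Our sampling step is theirs; we show that a random linear term makes it purely private. Random projections give dimension-free guarantees~\cite{BMS22,ABGMU22}, but these either decay more slowly in $n$ or compare the classification error with a margin loss.

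A cost linear in $d$ is known for releasing a covariance matrix. D'Orsi and Novikov~\cite{DN25} obtain spectral error $O(d/(\epsilon n))$ with noise adapted to the nuclear norm, and the optimal rates are settled in~\cite{DNM26}. This handles losses that are linear in the matrix, and we take the choice of norm from that work. Wishart noise was proposed by Jiang, \emph{et al.}~\cite{JXZ16}. A single Wishart matrix is supported on a cone, so we use the difference of two. Chen, Sridharan and Steurer~\cite{CSS26} avoid the ambient dimension in several low rank and sparse problems by sketching. We make no assumption on rank.

\section{Large Margin Gaussian Classifiers}

An instance is a vector $\vec u\in\mR^d$ with $\|\vec u\|\le1$ and a label $y\in\{1,\ldots,C\}$, where $C\ge2$. We write $\vec x=(\vec u,1)$, so that $\|\vec x\|^2\le2$. A classifier is a tuple $\bP=(\bP_1,\ldots,\bP_C)$ of positive semidefinite matrices of size $(d+1)\times(d+1)$. It predicts the class with the smallest score
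\[
f_c(\vec u)=\vec x^T\bP_c\vec x .
\]
The upper left $d\times d$ block $\mathbf\Psi_c$ of $\bP_c$ is the inverse covariance of class $c$. The other entries encode its centroid and an offset~\cite{SS06}.

Training asks that the correct score be smaller than each other score by a unit margin. The loss, the empirical risk and the regularized empirical risk are
\begin{align*}
\ell(\bP;\vec u,y)&=\frac1{C-1}\sum_{c\ne y}\varphi\big(f_y(\vec u)-f_c(\vec u)\big),\\
L(\bP)&=\frac1n\sum_{i=1}^n\ell(\bP;\vec u_i,y_i),\qquad
J(\bP)=L(\bP)+\lambda\sum_c\tr(\mathbf\Psi_c),
\end{align*}
with $\lambda\ge0$. The function $\varphi$ is either the hinge $\varphi(t)=[1+t]_+$ or its Huber version of width $0<h\le1/2$, which replaces the hinge by $(1+t+h)^2/(4h)$ where $|1+t|\le h$. Our upper bounds use only that $\varphi$ is convex and $1$-Lipschitz. For data drawn iid from a distribution, the \emph{true risk} is $\tilde L(\bP)=\mE\,\ell(\bP;\vec u,y)$, and $\tilde J$ is $\tilde L$ plus the regularizer. The objective in~\cite{PR10} uses sums in place of our two averages; to convert our bounds, multiply them by $n(C-1)$.

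For tuples of symmetric matrices, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ denote the Frobenius inner product and norm, and $\|\cdot\|_*$ is the sum of the nuclear norms of the components. We have $f_y(\vec u)-f_c(\vec u)=\ip{\ba}{\bP}$, where $\ba=\ba(\vec u,y,c)$ has $\vec x\vec x^T$ in position $y$, $-\vec x\vec x^T$ in position $c$, and zeros elsewhere. Thus
\begin{equation}\label{eq:a}
\|\ba\|\le2\sqrt2,\qquad\|\ba\|_*\le4 .
\end{equation}

We learn over the set
\[
K_R=\{\bP:\ \bP_c\succeq0\text{ and }\tr(\bP_c)\le R\text{ for all }c\}.
\]
No such restriction appears in~\cite{PR10}, but some bound on the size of $\bP$ is necessary. The regularizer does not control the affine part of the scores, and Lemma~\ref{lem:unbounded} in the appendix shows that over the whole cone no private algorithm has excess risk tending to zero. The analysis in~\cite{PR10} relies on strong convexity of $J$, which fails because the regularizer is linear and $L$ is unchanged when one matrix is added to every $\bP_c$. We therefore use none of its results.

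\section{Differentially Private Large Margin Gaussian Classifiers}
\label{sec:alg}

For each class we draw two matrices $\bG_c,\bH_c$ of size $(d+1)\times(d+2)$, all entries being independent standard Gaussians, and set
\begin{equation}\label{eq:b}
\bb_c=\frac{8}{\epsilon n}\left(\bG_c\bG_c^T-\bH_c\bH_c^T\right).
\end{equation}
With the parameters
\begin{equation}\label{eq:par}
\beta=\frac{\epsilon n(d+1)}{36R},\qquad\gamma=\frac{36(d+1)}{\epsilon nR},
\end{equation}
the perturbed objective function is
\[
J_p(\bP)=J(\bP)+\frac\gamma2\|\bP\|^2+\ip{\bb}{\bP}.
\]
The algorithm outputs one sample $\bP^p$ from the density on $K_R$ proportional to $\exp(-\beta J_p(\bP))$. The perturbation $\bb$ is not released.

The inverse temperature $\beta$ is larger by a factor of order $d$ than the ordinary exponential mechanism allows, and this is the source of the gain. The two random steps play different roles. The linear term hides the gradient of an instance, while sampling hides the kink of its loss.

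The algorithm can be implemented in expected polynomial time in the real arithmetic model. We use the following result (\cite[Section 6]{BST14}; see also \cite[Theorem 2.2 and Remark 2.3]{MV22}). Suppose that a convex body with a membership oracle lies between known balls of radii $r_1$ and $r_2$, and that $F$ is convex and $L_F$-Lipschitz. Then one can sample from a density within a pointwise factor $e^{\pm\xi}$ of the density proportional to $e^{-F}$ on the body, in time polynomial in the dimension, $L_Fr_2$, $r_2/r_1$ and $1/\xi$.

The set $K_R$ has diameter at most $2R\sqrt C$. It contains the ball of radius $r_1=R/(2d+2)$ around the point with all $\bP_c=r_1\mathbf I$. Every fixed moment of $L_Fr_2$ for $F=\beta J_p$ is polynomial in the parameters. We run the algorithm with $\epsilon/2$ in place of $\epsilon$ and take $\xi=\min\{\epsilon,1\}/4$. The pointwise factor survives averaging over $\bb$, so the privacy parameter is at most $\epsilon/2+2\xi\le\epsilon$. The risk bounds and failure probabilities change only by constant factors. From now on we assume exact sampling.

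\section{Theoretical Analysis}

\subsection{Proof of Differential Privacy}

We move continuously from a dataset to an adjacent one and differentiate the logarithm of the output density. The derivative compares the output with a second sample drawn using the same perturbation. Lemma~\ref{lem:resample} in the appendix shows that these two classifiers give nearly the same scores to any fixed instance, conditionally on \emph{every} value of the output. This uniformity is what gives pure privacy.

\begin{theorem}\label{thm:privacy}
The algorithm of Section~\ref{sec:alg} is $\epsilon$-differentially private.
\end{theorem}

\begin{proof}
Let $J_0$ and $J_1$ be the objectives of adjacent datasets, the second having $(\vec u',y')$ in place of $(\vec u,y)$. For $s\in[0,1]$, define
\[
V_s=\beta\left[(1-s)J_0+sJ_1+\frac\gamma2\|\cdot\|^2\right].
\]
Each $V_s$ is $\sigma^{-2}$-strongly convex, where $\sigma=(\beta\gamma)^{-1/2}$. Its derivative in $s$ is
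\[
\Delta(\bP)=\frac\beta n\left[\ell(\bP;\vec u',y')-\ell(\bP;\vec u,y)\right].
\]
Let $\nu$ be the density of $z=\beta\bb$, and let $\pi_{s,z}$ be the probability density on $K_R$ proportional to $\exp(-V_s(\bP)-\ip z\bP)$. The output densities on the two datasets are $p_0$ and $p_1$, where
\[
p_s(\bP)=\int\nu(z)\,\pi_{s,z}(\bP)\,dz .
\]
Fix $\bP\in K_R$. We have
$\partial_s\log\pi_{s,z}(\bP)=\mE_{\bP'\sim\pi_{s,z}}[\Delta(\bP')]-\Delta(\bP)$.
This is bounded uniformly in $s$ and $z$, so we may differentiate under the integral:
\begin{equation}\label{eq:score}
\partial_s\log p_s(\bP)=\mE\left[\Delta(\bP')-\Delta(\bP)\right].
\end{equation}
Here $z$ has the conditional density $\nu(z)\pi_{s,z}(\bP)/p_s(\bP)$, and $\bP'$ is drawn from $\pi_{s,z}$.

By Lemma~\ref{lem:wishart} and the scaling in \eqref{eq:b}, $\log\nu$ is Lipschitz with respect to $\|\cdot\|_*$ with constant $\epsilon n/(16\beta)$. Let $\ba$ satisfy \eqref{eq:a}. We apply Lemma~\ref{lem:resample} to the set $\{\ba,-\ba\}$, with $\kappa=\epsilon n/(4\beta)$ and $\rho=2\sqrt2$:
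\[
\mE\left|\ip{\ba}{\bP-\bP'}\right|
\le\frac{\epsilon n}{4\beta}+(2+\sqrt2)\,2\sqrt{2\log2}\;\sigma
\le\frac{\epsilon n}{4\beta}+9\sigma .
\]
Since $\varphi$ is $1$-Lipschitz, the losses of $\bP$ and $\bP'$ on one instance differ by at most an average of $C-1$ terms of the form $|\ip{\ba}{\bP-\bP'}|$. Equations \eqref{eq:score} and \eqref{eq:par} now give
\[
|\partial_s\log p_s(\bP)|
\le\frac{2\beta}n\left(\frac{\epsilon n}{4\beta}+9\sigma\right)
=\frac\epsilon2+\frac{18}n\sqrt{\frac\beta\gamma}=\epsilon .
\]
Integrating over $s$ shows that $|\log(p_1(\bP)/p_0(\bP))|\le\epsilon$ for all $\bP\in K_R$. \qed
\end{proof}

\subsection{Analysis of Excess Error}

We begin with the regularized empirical risk. Its excess has three sources: the sampling, the quadratic term and the linear term. The parameters in \eqref{eq:par} make all three of the same order.

\begin{theorem}\label{thm:emp}
Fix any dataset, and let $\bP^*$ minimize $J$ over $K_R$. With probability at least $1-\delta$,
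\[
J(\bP^p)\le J(\bP^*)+\frac{R}{\epsilon n}\left[232\,C(d+1)+68\log\frac2\delta\right].
\]
Moreover, $\mE J(\bP^p)\le J(\bP^*)+144\,RC(d+1)/(\epsilon n)$.
\end{theorem}

\begin{proof}
Put $T=\beta[J_p(\bP^p)-\min_{K_R}J_p]$ and
$X=(\sum_c\|\bG_c\|_{\rm op}^2+\|\bH_c\|_{\rm op}^2)^{1/2}$.
We have $\|\bP^*\|^2\le CR^2$. Since $\bP^*_c$ and $\bP^p_c$ are positive semidefinite with trace at most $R$,
\[
\ip{\bb}{\bP^*-\bP^p}
\le\frac8{\epsilon n}\sum_c\left[\ip{\bG_c\bG_c^T}{\bP_c^*}+\ip{\bH_c\bH_c^T}{\bP_c^p}\right]
\le\frac{8RX^2}{\epsilon n}.
\]
Expanding $J_p(\bP^p)\le J_p(\bP^*)+T/\beta$ therefore gives
\begin{equation}\label{eq:three}
J(\bP^p)-J(\bP^*)\le\frac R{\epsilon n}\left[\frac{36\,T}{d+1}+18\,C(d+1)+8X^2\right].
\end{equation}

The dimension of $K_R$ is $N=C(d+1)(d+2)/2$, and Lemma~\ref{lem:gibbs} gives $\mE e^{T/2}\le2^N$. Since $2N\log2\le1.04\,C(d+1)^2$, Jensen's inequality gives $\mE T\le1.04\,C(d+1)^2$. By Markov's inequality, with probability at least $1-\delta/2$,
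\[
T\le1.04\,C(d+1)^2+2\log(2/\delta).
\]

A standard Gaussian matrix of size $k\times k'$ has expected operator norm at most $\sqrt k+\sqrt{k'}$~\cite{Ver18}. A $1$-Lipschitz function of a standard Gaussian vector has variance at most one, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$~\cite{BLM13}. Hence $\mE\|\bG_c\|_{\rm op}^2\le4(d+1)+3$, and $\mE X^2\le11\,C(d+1)$. As $X$ is also $1$-Lipschitz, with probability at least $1-\delta/2$,
\[
X^2\le22\,C(d+1)+4\log(2/\delta).
\]
Both claims follow by substituting in \eqref{eq:three} and using $d+1\ge2$. \qed
\end{proof}

The classifier $\bP=0$ has $J=1$, so an excess risk of at most one is always available. The proofs above hold for any convex regularizer that does not depend on the data. In particular, if the penalty is the full trace $\lambda\sum_c\tr(\bP_c)$ with $\lambda>0$, every minimizer over the cone lies in $K_{1/\lambda}$. Taking $R=1/\lambda$ then gives excess risk $O(Cd/(\lambda\epsilon n))$ against all Gaussian classifiers.

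The method also covers losses that couple the classes, such as the largest hinge term or the softmax loss.

\begin{corollary}
Let $\ell$ be any loss that is convex in $\bP$ and satisfies
$|\ell(\bP;\vec u,y)-\ell(\bP';\vec u,y)|\le2\max_c|\vec x^T(\bP_c-\bP'_c)\vec x|$.
With $36$ replaced by $56\sqrt{\log2C}$ in \eqref{eq:par}, the algorithm is $\epsilon$-differentially private and has expected excess empirical risk $O(RCd\sqrt{\log C}/(\epsilon n))$.
\end{corollary}

\begin{proof}
In the proof of Theorem~\ref{thm:privacy}, apply Lemma~\ref{lem:resample} to the $2C$ tuples that have $\pm2\vec x\vec x^T$ in one position and zeros elsewhere. Then $\kappa$ is unchanged and $\rho=4$, so $9\sigma$ is replaced by $14\sigma\sqrt{\log2C}$. The new parameters compensate for this exactly. The first two terms of \eqref{eq:three} grow by a factor $O(\sqrt{\log C})$. \qed
\end{proof}

We return to the loss of Section 3 and consider new data from the same source. The only additional term is the usual sampling error, which does not involve $d$ or $\epsilon$.

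\begin{theorem}\label{thm:true}
Let the instances be iid, and let $\bP^r$ minimize $\tilde J$ over $K_R$. With probability at least $1-\delta$,
\[
\tilde J(\bP^p)\le\tilde J(\bP^r)
+6R\,\frac{\sqrt C+\sqrt{\log(2/\delta)}}{\sqrt n}
+\frac R{\epsilon n}\left[232\,C(d+1)+68\log\frac4\delta\right].
\]
The expected excess is at most $6R\sqrt{C/n}+144\,RC(d+1)/(\epsilon n)$. For $\lambda=0$, these are bounds on $\tilde L(\bP^p)-\min_{K_R}\tilde L$.
\end{theorem}

\begin{proof}
Let $Z=\sup_{\bP\in K_R}[(\tilde L-L)(\bP)-(\tilde L-L)(\bP^r)]$. Since $J(\bP^*)\le J(\bP^r)$,
\[
\tilde J(\bP^p)-\tilde J(\bP^r)\le J(\bP^p)-J(\bP^*)+Z .
\]
Write $\ba_{ij}=\ba(\vec u_i,y_i,y_i+j)$ for $1\le j<C$, with labels taken modulo $C$, and let $s_i$ be independent uniform signs. Symmetrization and the contraction inequality~\cite{BLM13}, applied for each $j$, give
\[
\mE Z\le\frac2{n(C-1)}\sum_j\mE\sup_{\bP\in K_R}\Big\langle\sum_is_i\ba_{ij},\bP\Big\rangle
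\le\frac2n\cdot2\sqrt{2n}\cdot R\sqrt C\le6R\sqrt{\frac Cn}.
\]
All scores lie in $[0,2R]$, so $|\ell(\bP;\cdot)-\ell(\bP^r;\cdot)|\le4R$, and replacing an instance changes $Z$ by at most $8R/n$. By the bounded differences inequality, $Z\le\mE Z+6R\sqrt{\log(2/\delta)/n}$ with probability at least $1-\delta/2$. Theorem~\ref{thm:emp} completes the proof. \qed
\end{proof}

\subsection{Optimality of the Bounds}

To prove a lower bound, we hide one direction per class in about $d/\epsilon$ outlying instances. A classifier that knows the direction can reduce the loss on each outlier by an amount of order $R$. A private algorithm cannot find the direction from so few instances. The use of group privacy follows the packing method~\cite{HT10}. The main work is to balance the classes so that nothing else can be gained.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,c_1>0$ such that the following holds for the hinge and Huber losses. Let $d\ge2$ and $R\ge1$, and let $\hat\bP\in K_R$ be the output of any $\epsilon$-differentially private algorithm.
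\begin{enumerate}
\item[(a)] For some distribution of the instances,
\[
\mE\tilde L(\hat\bP)-\min_{K_R}\tilde L\ge c_0\min\left\{1,\sqrt{\frac Cn}+\frac{RCd}{\epsilon n}\right\}.
\]
\item[(b)] If $d/\epsilon\ge c_1$ and $n\ge c_1RC$, then for some dataset,
\[
\mE L(\hat\bP)-\min_{K_R}L\ge c_0\min\left\{1,\frac{RCd}{\epsilon n}\right\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use that $\varphi$ is nondecreasing, that $\varphi(t)\ge[1+t]_+$, and that $\varphi(t)=1+t$ for $t\ge-1/2$.

\medskip\noindent\emph{The distribution.}
Let $k=d-1$ and $\tau_y=(-1)^y$. At least half of the ordered pairs of distinct classes have opposite signs $\tau$. Draw $\vec v_1,\ldots,\vec v_C$ independently and uniformly from the unit sphere of the $k$-dimensional space orthogonal to $\vec e_1$. Fix $0<q\le1/(4R)$, and put $s=q/(\sqrt2(1-q))\le q$. The label $y$ is uniform. Given $y$, the instance is the \emph{outlier} $\vec z_y(\vec v_y)$ with probability $q$, where
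\[
\vec z_y(\vec v)=(\tau_y\vec e_1+\vec v)/\sqrt2,
\]
and otherwise it is the \emph{base point} $-\tau_ys\vec e_1$.

\medskip\noindent\emph{An affine lower bound on the risk.}
If $R\ge8$, set $\omega=0$ and $r=R/2$. Otherwise set $\omega=1$ and $r=1/6$. In both cases $R/48\le r\le R/2$. Let $\omega_{yc}=1$ if $\tau_y\ne\tau_c$, and $\omega_{yc}=\omega$ if $\tau_y=\tau_c$. In the definition of $\tilde L$, replace $\varphi(t)$ by $1+t$ at base points and by $\omega_{yc}(1+t)$ at outliers. This gives an affine function $A(\bP)\le\tilde L(\bP)$. Its constant term $A_0$ does not depend on the $\vec v_y$. Define
\[
g_y(\vec v)=\frac1{C-1}\sum_{c\ne y}\omega_{yc}\,(f_y-f_c)(\vec z_y(\vec v)),
\]
and let $\bar g_y$ be its average over the sphere. We claim that
\begin{equation}\label{eq:affine}
A(\bP)=A_0-\frac qC\sum_y\left[\bar g_y-g_y(\vec v_y)\right].
\end{equation}
For fixed $\bP$, both sides depend on the $\vec v_y$ in the same way. It is thus enough to check that $A(\bP)$ averages to $A_0$ over the $\vec v_y$. After averaging, classes of equal sign have identical base points and identically distributed outliers, so the terms of the pairs $(y,c)$ and $(c,y)$ cancel. Classes of opposite sign both have mean zero, by the choice of $s$, and they have equal second moments. Since $f_y-f_c$ is a quadratic polynomial, their terms cancel as well.

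\medskip\noindent\emph{The risk of a private algorithm.}
For $\bP\in K_R$, each $f_c$ is $2\sqrt2R$-Lipschitz on the unit ball, so $g_y$ is $4R$-Lipschitz. By concentration on the sphere~\cite[Theorem 5.1.4]{Ver18}, there is an absolute constant $c_2$ such that
\[
\mE_{\vec v}\exp\big(t[\bar g_y-g_y(\vec v)]\big)\le\exp(c_2t^2R^2/k)\qquad\text{for all }t>0.
\]
Condition on the labels, on which instances are outliers, and on all $\vec v_c$ with $c\ne y$. Let $N_y$ be the number of outliers in class $y$. Replacing $\vec v_y$ by a fixed vector changes at most $N_y$ instances and makes the output independent of $\vec v_y$. By group privacy, the function $g_y$ of $\hat\bP$ therefore satisfies
\[
\mE\exp\big(t[\bar g_y-g_y(\vec v_y)]\big)\le\exp(\epsilon N_y+c_2t^2R^2/k).
\]
Jensen's inequality and optimization over $t$ give
$\mE[\bar g_y-g_y(\vec v_y)]\le2R\sqrt{c_2\epsilon N_y/k}$.
We remove the conditioning using $\mE N_y=qn/C$ and concavity. By \eqref{eq:affine},
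\begin{equation}\label{eq:learner}
\mE\tilde L(\hat\bP)\ge A_0-\frac{qR}{192}
\quad\text{if}\quad
q\le q_0:=\min\left\{\frac1{4R},\frac{Ck}{384^2c_2\,\epsilon n}\right\}.
\end{equation}

\medskip\noindent\emph{A better classifier.}
Let $\bP^\circ$ have the scores
\[
f_c(\vec u)=r\left(1+\ip{\tau_c\vec e_1-\vec v_c}{\vec u}/\sqrt2\right)^2 .
\]
Each $\bP_c^\circ$ is positive semidefinite with trace $2r\le R$. For $c\ne y$, the score $f_c$ is independent of $\vec v_y$ and contributes nothing to $\mE[\bar g_y-g_y(\vec v_y)]$. The function
$f_y(\vec z_y(\vec v))=r(3-\ip{\vec v_y}{\vec v})^2/4$
has average at least $9r/4$ and equals $r$ at $\vec v_y$. At least half of the weights $\omega_{yc}$ equal one, so \eqref{eq:affine} gives $\mE A(\bP^\circ)\le A_0-5qr/8$.

We next compare $\tilde L(\bP^\circ)$ with $A(\bP^\circ)$ by examining the arguments $t=f_y-f_c$.
\begin{itemize}
\item At a base point, $|t|\le2\sqrt2\,rs\le1/2$, so the replacement was exact.
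\item At an outlier with $\tau_c\ne\tau_y$, we have $f_c=r(1-\ip{\vec v_c}{\vec v_y})^2/4\le r$. Thus $t\ge0$, and the replacement was exact.
\item At an outlier with $\tau_c=\tau_y$, we have $r\le f_c\le4r$, so $-3r\le t\le0$. If $R<8$, then $3r=1/2$ and the replacement was exact. If $R\ge8$, these terms were dropped. Each is at most one, and their total weight is at most $q/2\le qr/8$.
\end{itemize}
Hence $\mE\tilde L(\bP^\circ)\le A_0-qr/2\le A_0-qR/96$. Together with \eqref{eq:learner}, this gives
\begin{equation}\label{eq:gap}
\mE\left[\tilde L(\hat\bP)-\tilde L(\bP^\circ)\right]\ge qR/192\qquad\text{for }q\le q_0 .
\end{equation}
Taking $q=q_0$ and the worst choice of the $\vec v_y$ yields a true excess risk of $\Omega(\min\{1,RCd/(\epsilon n)\})$.

\medskip\noindent\emph{Part (b).}
Let $n_0=\lfloor n/C\rfloor$, $m=\lfloor q_0n_0\rfloor$ and $q=m/n_0$. If $c_1$ is large enough, then $m\ge384$, $q\ge q_0/2$ and $Cn_0\ge n/2$. Give each class exactly $m$ outliers and $n_0-m$ base points. The average loss on these $Cn_0$ instances is the function $\tilde L$ above. Place the remaining instances, fewer than $C$, at $\vec u=0$ with label $1$. On each of them $\bP^\circ$ has loss one and $\hat\bP$ has nonnegative loss. Since $N_y=m\le qn/C$, the proof of \eqref{eq:gap} applies unchanged, and
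\[
\mE[L(\hat\bP)-L(\bP^\circ)]\ge\frac Cn\left(\frac{mR}{192}-1\right)\ge\frac{CmR}{384\,n}\ge\frac{q_0R}{1536}.
\]

\medskip\noindent\emph{The sampling term in part (a).}
It remains to prove a lower bound of $\Omega(\min\{1,\sqrt{C/n}\})$. We use Assouad's method, and privacy plays no role. Let $\eta=\min\{1,\sqrt{C/n}\}/32$, and draw independent uniform signs $\xi_1,\ldots,\xi_C$. The label $y$ is uniform, and $\vec u=\pm\vec e_1$ with probabilities $(1\pm\eta\xi_y)/2$. The scores $f_c(\vec u)=(1-\xi_cu_1)^2/8$ define a classifier in $K_R$. They take values in $\{0,1/2\}$ on the data, and their risk averaged over $\xi$ is $1-\eta/4$.

Let $\zeta_y=|\mE[\xi_y\mid D]|$, where $D$ is the dataset. Then $\mE\zeta_y$ is the total variation distance between the laws of $D$ given $\xi_y=1$ and given $\xi_y=-1$. With the other signs fixed, flipping $\xi_y$ has Kullback--Leibler divergence at most $3\eta^2/C$ per instance. Convexity and Pinsker's inequality give $\mE\zeta_y\le2\eta\sqrt{n/C}\le1/16$.

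For the output $\hat\bP$, let $m_{yc}\ge0$ be the average of $\varphi(f_y-f_c)$ over the two points $\pm\vec e_1$. Since $\varphi(t)+\varphi(-t)\ge2$, we have $m_{yc}+m_{cy}\ge2$. Given $D$ and $\hat\bP$, the expected value of $\tilde L(\hat\bP)$ is therefore at least
\[
\frac1{C(C-1)}\sum_{y\ne c}m_{yc}(1-\eta\zeta_y)
\ge\frac2{C(C-1)}\sum_{y<c}(1-\eta\zeta_y-\eta\zeta_c).
\]
Thus $\mE\tilde L(\hat\bP)\ge1-\eta/8$, and the excess is at least $\eta/8$ for some $\xi$. Choosing the harder of our two distributions proves (a). \qed
\end{proof}

The privacy term in Theorems~\ref{thm:emp} and~\ref{thm:true} is therefore optimal in $R$, $C$, $d$, $\epsilon$ and $n$ simultaneously. The sampling term is matched up to the factor $R$. The regularizer lies in $[0,\lambda CR]$ on $K_R$, so the lower bounds also hold for $J$ and $\tilde J$, with $c_0/2$ in place of $c_0$, whenever $\lambda CR$ is at most half of the stated bound.

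\section{Conclusion}

We have determined the cost of pure differential privacy for large margin Gaussian classifiers of bounded trace. It is of order $RCd/(\epsilon n)$, a factor of $d$ less than a count of the parameters suggests. It is attained efficiently, and for the unsmoothed hinge loss, by sampling from a perturbed objective function.

Two questions remain. Our lower bound concerns algorithms whose output lies in $K_R$, and we have not determined the optimal rate when the output may have much larger trace than the classifiers it competes with. We also do not know whether the factor $\sqrt{\log C}$ is needed for losses that couple the classes.

\section*{Appendix}

\begin{lemma}\label{lem:wishart}
Let $\bG,\bH$ be independent standard Gaussian matrices of size $k\times(k+1)$. Then $\bG\bG^T-\bH\bH^T$ has a positive density $g$ on the symmetric matrices, and for all symmetric $B$ and $E$,
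\[
|\log g(B+E)-\log g(B)|\le\|E\|_*/2 .
\]
\end{lemma}

\begin{proof}
With $k+1$ degrees of freedom, the determinant in the Wishart density has exponent zero. So $\bG\bG^T$ has density $\psi(W)\propto e^{-\tr(W)/2}\,\mathbf 1\{W\succeq0\}$. The function $g(B)=\int\psi(B+W)\psi(W)\,dW$ is finite, positive and even.

For $Q\succeq0$, we have $\psi(W+Q)\ge e^{-\tr(Q)/2}\psi(W)$ for every symmetric $W$. Hence $g(B+Q)\ge e^{-\tr(Q)/2}g(B)$. Since $g$ is even, the same bound holds for $g(B-Q)$. Splitting $E$ into its positive and negative parts gives $g(B+E)\ge e^{-\|E\|_*/2}g(B)$. Exchanging $B$ and $B+E$ gives the other direction. \qed
\end{proof}

\begin{lemma}\label{lem:resample}
Let $K\subset\mR^N$ be a convex body, and let $V$ be continuous and $\sigma^{-2}$-strongly convex on $K$. Let $\pi_z$ be the probability density on $K$ proportional to $e^{-V(w)-\ip zw}$. Let $\mathcal A$ be a set of $m\ge2$ vectors of norm at most $\rho$. Let $\nu$ be a positive density on $\mR^N$ with finite moments of all orders, such that
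\[
|\log\nu(z+ta)-\log\nu(z)|\le\kappa|t|\qquad\text{for all }z\in\mR^N,\ t\in\mR,\ a\in\mathcal A .
\]
Fix any $w\in K$. Draw $z$ from the density $\nu_w(z)\propto\nu(z)\pi_z(w)$, and then draw $w'$ from $\pi_z$. Then
\[
\mE\max_{a\in\mathcal A}\ip a{w-w'}\le\kappa+(2+\sqrt2)\,\sigma\rho\sqrt{\log m}.
\]
\end{lemma}

\begin{proof}
Restricting the normalizing integral of $\pi_z$ to $w+(K-w)/(1+\|z\|)$ shows that $\pi_z(w)$ is at most a constant times $(1+\|z\|)^N$. So $\nu_w$ is well defined.

Let $\Lambda(z)=\log\int_Ke^{-V(v)-\ip zv}\,dv$. The mean of $\pi_z$ is $\bar w(z)=-\nabla\Lambda(z)$, and its covariance is $\Sigma(z)=\nabla^2\Lambda(z)$. The density $\pi_z$ is a Gaussian density of covariance $\sigma^2I$ times a log-concave function. By the Brascamp--Lieb inequality~\cite{BL76}, any such density has covariance $\Sigma(z)\preceq\sigma^2I$. We split $w-w'$ at $\bar w(z)$.

For fixed $z$ and $a\in\mathcal A$, Taylor's theorem gives
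\[
\log\mE_{w'}e^{t\ip a{\bar w(z)-w'}}=\Lambda(z+ta)-\Lambda(z)-t\ip a{\nabla\Lambda(z)}\le t^2\sigma^2\rho^2/2 .
\]
The maximal inequality for $m$ sub-Gaussian variables then gives
\begin{equation}\label{eq:first}
\mE\max_a\ip a{\bar w(z)-w'}\le\sigma\rho\sqrt{2\log m}.
\end{equation}

For the other part we integrate by parts, as in Stein's identity. Put $U_a(z)=\ip a{w-\bar w(z)}$, and let $\partial_a$ denote the derivative in $z$ along $a$. Then
\[
\partial_a\log\pi_z(w)=-U_a,\qquad\partial_aU_{a'}=a^T\Sigma a'.
\]
For $t>0$, define the weights $r_a=e^{tU_a}/\sum_{a'}e^{tU_{a'}}$, and let $\bar a=\sum_ar_aa$. Differentiating,
\begin{equation}\label{eq:div}
\sum_a\partial_ar_a=t\Big(\sum_ar_a\,a^T\Sigma a-\bar a^T\Sigma\bar a\Big)\le t\sigma^2\rho^2 .
\end{equation}
The function $r_a\nu_w$ is integrable, and it is locally Lipschitz on every line parallel to $a$. Almost everywhere,
\[
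\partial_a(r_a\nu_w)=\left(\partial_ar_a-r_aU_a+r_a\,\partial_a\log\nu\right)\nu_w .
\]
The factor in parentheses is bounded. So this derivative is integrable, and its integral is zero. We sum over $a$ and use \eqref{eq:div} and $|\partial_a\log\nu|\le\kappa$ to obtain
\[
\mE\sum_ar_aU_a\le\kappa+t\sigma^2\rho^2 .
\]
The entropy of the weights $r_a$ is at most $\log m$, so
\[
\max_aU_a\le\frac1t\log\sum_ae^{tU_a}\le\sum_ar_aU_a+\frac{\log m}t .
\]
Choosing $t=\sqrt{\log m}/(\sigma\rho)$ gives $\mE\max_aU_a\le\kappa+2\sigma\rho\sqrt{\log m}$. Adding \eqref{eq:first} proves the lemma. \qed
\end{proof}

\begin{lemma}\label{lem:gibbs}
Let $F$ be continuous and convex on a convex body $K\subset\mR^N$, with minimum zero. If $w$ has density proportional to $e^{-F}$ on $K$, then $\mE e^{F(w)/2}\le2^N$.
\end{lemma}

\begin{proof}
This is the standard dilation argument. If $w_0$ is a minimizer, then $F((w+w_0)/2)\le F(w)/2$. Therefore
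\[
\int_Ke^{-F(w)/2}\,dw\le\int_Ke^{-F((w+w_0)/2)}\,dw\le2^N\int_Ke^{-F(w)}\,dw .
\]
Dividing by the last integral gives the claim. \qed
\end{proof}

\begin{lemma}\label{lem:unbounded}
Let $C=2$, $d=1$ and $\lambda\ge0$, and let $n$ be even. For every $\epsilon$-differentially private algorithm that outputs positive semidefinite matrices, there is a dataset on which $\mE J(\hat\bP)\ge1/4$, while the infimum of $J$ over all positive semidefinite matrices is zero.
\end{lemma}

\begin{proof}
Take an integer $N\ge4e^{\epsilon n}$. For $1\le j\le N$, let $D_j$ contain $n/2$ copies of $u=(2j-1)/(2N)$ with label $1$ and $n/2$ copies of $u=j/N$ with label $2$. For any $s,t$ and any $\eta>0$, the matrices
\[
\bP_1=\begin{bmatrix}\eta&s\\s&\theta+t\end{bmatrix},\qquad
\bP_2=\begin{bmatrix}0&0\\0&\theta\end{bmatrix}
\]
are positive semidefinite when $\theta$ is large. They give $f_1-f_2=\eta u^2+2su+t$ with penalty $\lambda\eta$. Choosing $s,t$ to separate the two points with margin two and letting $\eta\to0$ shows that $\inf J=0$ on every $D_j$.

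Let $S_j$ be the event that $f_1-f_2$ takes strictly opposite signs at the two points of $D_j$. Outside $S_j$, we have $J\ge1/2$ on $D_j$. A quadratic has at most two sign changes, so on input $D_1$ some $S_j$ has probability at most $2/N$. By group privacy, its probability on input $D_j$ is at most $2e^{\epsilon n}/N\le1/2$. \qed
\end{proof}

\end{document}
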